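\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,array,fullpage}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\dbody}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Log-loss of Prequential Maximum Likelihood Codes\\ under the Best Order of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the prequential maximum likelihood code, also known as Follow the Leader, when the data are put in the order that minimizes the codelength, as Rissanen proposed. Suppose that the log-likelihood ratios on the sample are bounded by $B$ and span a space of dimension $r$. We show that sorting the sample by a random linear function gives expected regret at most $rB$, \emph{whatever the sample size $n$}. The model and the sample are otherwise arbitrary, and the bound is attained. The same bound holds, for every estimator that ignores the order of its input, for the gap between its sequential test loss and its sequential training loss. For models of unrestricted dimension we determine the smallest achievable gap up to a factor $O(\ln^3 n)$: it is the amount of loss that the model can memorize or, equivalently, its hereditary discrepancy. As a consequence, the usual $\ln n$ penalty disappears from the best-order predictive MDL criterion, which is therefore inconsistent.
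\end{abstract}

\section{Introduction}\label{sec:intro}

A prequential code encodes each outcome with a distribution that is estimated from the outcomes before it. With the maximum likelihood (ML) estimator this is the code of Dawid \cite{Dawid84} and Rissanen \cite{Rissanen84}; in online learning the same strategy is called Follow the Leader. Its \emph{regret} is the amount by which its codelength exceeds that of the best fitting distribution in the model. The regret serves as the complexity penalty of the predictive minimum description length (MDL) criterion.

For a regular $k$-parameter model that contains the source, the regret is about $\frac k2\ln n$. Gr\"unwald and de Rooij \cite{GdR05} showed that for a misspecified one-parameter exponential family the redundancy is $\frac c2\ln n+O(1)$, where $c$ is a ratio of two variances. Gr\"unwald and Kot{\l}owski \cite{GK10} showed that essentially no in-model estimator does better. For irregular models the regret can be of order $\sqrt n$ on random data and of order $n$ on individual sequences.

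All these results take the order of the data as given. Many data sets have no natural order, and for these Rissanen \cite{Rissanen86a,Rissanen86b} proposed to minimize the codelength over permutations. In \cite[Section~5.3]{GdR05} it is pointed out that the $\frac c2\ln n$ law does not apply to this codelength, and that on a constant sequence its regret can be bounded. Here we show that bounded regret is the general rule, even for irregular models and arbitrary data, and we identify the quantity that limits what reordering can achieve.

\paragraph{Relevance}
The results bear on three questions.
\begin{description}
\item[1. Model selection] Under the best order the complexity penalty stays bounded. The resulting criterion overfits with a probability that does not tend to zero, and in the simplest example it does so more often than AIC.
\item[2. Sequential prediction] Follow the Leader has a regret bound that does not involve $n$ in every bounded game of finite rank, once the data are sorted by one random key. The key does not depend on the estimator or on the best fitting element.
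\item[3. Theory of generalization] For randomly ordered data, the difference between test loss and training loss is controlled by averaging over signs, that is, by Rademacher complexity. For the best order it is characterized by minimizing over signs, that is, by discrepancy.
\end{description}

\paragraph{Contents}
Section~\ref{sec:informal} explains the main result and compares it with earlier work. Section~\ref{sec:formal} states it formally (Theorem~\ref{thm:main}) and sketches the proof. Section~\ref{sec:mem} gives the characterization for general models (Theorem~\ref{thm:mem}). Section~\ref{sec:var} treats smooth models and full exponential families (Theorems~\ref{thm:smooth} and~\ref{thm:fake}), and Section~\ref{sec:cons} draws the consequences. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, from lemmas collected in Section~\ref{sec:blocks}. The other theorems are proved in Sections~\ref{sec:proofmem} and~\ref{sec:proofvar}.

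\section{Main Result, Informally}\label{sec:informal}

Fix a sample $z_1,\dots,z_n$, a model $\{M_\theta\}$ and an estimator. Present the outcomes in some order and score each of them twice by its log loss. The first score uses the estimate from just before the outcome is seen, and the second uses the estimate from just after. The first scores add up to the prequential codelength. We call the difference between the two totals the \emph{gap}. For the ML estimator the regret is at most the gap.

Now suppose that
\begin{equation}\label{eq:rep}
-\ln M_\theta(z_i)=b_i+\ip{a(\theta)}{x_i}
\end{equation}
for numbers $b_i$ and vectors $a(\theta),x_i\in\reals^r$. Every subset of an exponential family has this form. Suppose also that the losses of two distributions on one outcome never differ by more than $B$. Draw $g$ uniformly from the polytope $\{g:|\ip{g}{x_i}|\le1\text{ for all }i\}$ in the span of the $x_i$, and sort the outcomes by $\ip{g}{x_i}$. Our main result is that then
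\begin{equation}\label{eq:informal}
E[\text{gap}]\le rB
\end{equation}
for \emph{every} estimator that depends only on the set of outcomes it has seen. No stability of the estimator is assumed: it may jump across the whole model at each step.

\begin{example}
Let the model consist of the Bernoulli distributions with means $1/3$ and $2/3$, with ties broken in favor of $2/3$. Let the sample contain $n/2$ zeros and $n/2$ ones. The ML code loses $\ln2$ each time a zero follows a tie. Its regret is therefore $\frac n2\ln2$ in the order $0101\ldots$, and of order $\sqrt n$ on average over all orders. Here $r=1$ and $B=\ln2$. Our rule puts all zeros before all ones or the reverse, and the regret is at most $\ln 2$.
\end{example}

In this example the gap telescopes along runs of equal outcomes. That argument does not extend to higher dimensions. Summation by parts bounds the gap in terms of the length of the path $x_1,x_2,\dots,x_n$, and for well-spread points in $\reals^r$ even the shortest path has length of order $n^{1-1/r}$. The bound (\ref{eq:informal}) comes instead from cancellation between different values of $g$.

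Like Rissanen's rule, our order looks at the outcomes. The minimized codelength thus defines a code for multisets and not for sequences, so there is no conflict with the known lower bounds on the regret of universal codes.

\paragraph{Related Work}
For a given order, the regret of the ML code in exponential families is studied in \cite{GdR05,GK10,KG11}. For linear losses, Huang et al.\ \cite{Huang17} show that Follow the Leader has logarithmic regret on curved decision sets if the average loss vector stays away from zero. They also obtain bounded expected regret on polytopes for suitable stochastic data. Uniformly random orders are studied in \cite{Garber20,Sherman21,Bernasconi25}, where the typical rates are $\ln n$ under strong convexity and $\sqrt n$ without it. In self-directed and best-order classification \cite{BKM97} the order is chosen without seeing the labels, which is a different problem. Guzm\'an et al.\ \cite{Guzman21} ask how small the regret of regularized leaders can be on the most favorable sequence; in our problem the sample is arbitrary and only its order is favorable. Discrepancy has been used to order examples for stochastic gradient descent \cite{Lu22}. Those orders make every initial segment resemble the whole sample, as the bad order $0101\ldots$ does. We know of no earlier bound that is independent of $n$ for general models under reordering.

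Several of our tools are borrowed. The comparison of regret and gap is the `be the leader' argument \cite{KV05}. The vector field in our proof is a Lov\'asz extension \cite{Lovasz83}. Expressing a difference between test and training loss as a divergence goes back to Stein \cite{Stein81}, who perturbs Gaussian observations; we leave the observations fixed and perturb their arrival times. Theorem~\ref{thm:mem} also uses a factorization method of Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT18} and a theorem of Vershynin \cite{Vershynin05}.

\section{Main Result, Formally}\label{sec:formal}

\paragraph{Notational Conventions}
Codelengths are in nats. We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\Pi_I$ for the projection of $\reals^n$ onto the coordinates in $I\subseteq[n]$. The letter $C$ denotes absolute constants, which may differ between occurrences.

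\paragraph{Loss Vectors and Estimators}
Fix a sample $z_1,\dots,z_n$ and a model $\model=\{M_\theta:\theta\in\Theta\}$ of mass or density functions, possibly conditional ones. The \emph{loss vector} $\ell(\theta)\in\reals^n$ has coordinates $\ell_i(\theta)=-\ln M_\theta(z_i)$. The \emph{range} is
\[
B=\sup_{\theta,\theta'}\max_i|\ell_i(\theta)-\ell_i(\theta')| .
\]
We assume $B<\infty$ in Theorems~\ref{thm:main}--\ref{thm:smooth}. Our definitions refer to the model only through its loss vectors, so they make sense for any set of vectors. Conversely, after adding a large constant, any finite set of vectors is the set of loss vectors of a model: take $n$ distinct outcomes and put the leftover mass on one more.

\begin{definition}[Order-free estimator]
An \emph{order-free estimator} is an arbitrary map $S\mapsto\theta_S$ from subsets of $[n]$ to $\Theta$. It is an \emph{ML estimator} if $\theta_S$ minimizes $\sum_{i\in S}\ell_i(\theta)$ for every $S$.
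\end{definition}

Thus an ML estimator may have any initial value $\theta_\emptyset$, and it may break ties in any way that depends only on $S$.

\begin{definition}[Codelength, regret and gap]
An \emph{order} is a permutation $\pi$ of $[n]$. With $S_t=\{\pi(1),\dots,\pi(t)\}$, the codelength, regret and gap of an order-free estimator are
\begin{gather*}
L(\pi)=\sum_{t=1}^n\ell_{\pi(t)}(\theta_{S_{t-1}}),\qquad
R(\pi)=L(\pi)-\inf_\theta\sum_{i=1}^n\ell_i(\theta),\\
G(\pi)=\sum_{t=1}^n\left[\ell_{\pi(t)}(\theta_{S_{t-1}})-\ell_{\pi(t)}(\theta_{S_t})\right].
\end{gather*}
We call $\min_\pi R(\pi)$ the \emph{best-order regret}.
\end{definition}

To \emph{sort} by numbers $T_1,\dots,T_n$ means to list $[n]$ by increasing $T_i$, with ties broken by index.

\begin{theorem}[Main result]\label{thm:main}
Let $V$ be an $r$-dimensional subspace of $\reals^n$ that contains all differences $\ell(\theta)-\ell(\theta')$. Draw $g$ uniformly from $V\cap[-1,1]^n$, and let $\pi$ sort by $g_1,\dots,g_n$. Then every order-free estimator satisfies
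\[
E[G(\pi)]\le rB .
\]
In particular, every ML estimator satisfies
\[
0\le\min_\pi R(\pi)\le E[R(\pi)]\le rB .
\]
For every $r\ge1$ and $B>0$ there are a model, a sample and an ML estimator with these values of $r$ and $B$ for which $R(\pi)=rB$ in every order.
\end{theorem}

Since $R\ge0$, a single draw gives regret at most $2rB$ with probability at least $1/2$. The random order depends only on $V$. For instance, one and the same random order serves all subfamilies of a given exponential family. Figure~\ref{fig:rank} lists some admissible values of $r$.

\begin{figure}[t]
\centering
\setlength{\extrarowheight}{3pt}
\begin{tabular}{l|c}
Model & $r$ at most\\\hline
Any $N$ distributions & $N-1$\\
Any set of distributions on $m$ symbols & $m$\\
Any subset of a $k$-parameter exponential family & $k+1$\\
Least squares in $k$ variables, under any constraint & $k(k+3)/2$\\
Linear losses on any decision set in $\reals^k$ & $k$\\\hline
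\end{tabular}
\caption{The dimension in Theorem~\ref{thm:main}. The subsets and constraints may be curved, discrete or singular; sparsity and rank constraints are included.}\label{fig:rank}
\end{figure}

\paragraph{Brief Proof Sketch}
In the notation of (\ref{eq:rep}), let outcome $i$ arrive at time $\ip{g}{x_i}\in[-1,1]$. Let $\Phi(g)$ be the integral over time of $a(\theta)$, evaluated at the current estimate. Moving $g$ by a small vector $v$ delays outcome $i$ by $\ip{v}{x_i}$. The estimate from before its arrival then stays in force that much longer, and the estimate from after its arrival that much shorter. So the Jacobian of $\Phi$ is $\sum_i(a_i^{\rm before}-a_i^{\rm after})x_i^{\sf T}$, whose trace is exactly the gap. The average gap is therefore the average divergence of a bounded vector field. By the divergence theorem this is a boundary term, and the boundary term is bounded independently of $n$.

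\section{Order vs.\ Memorization}\label{sec:mem}

We now drop the assumption on the dimension. For any model and sample, let
\[
\Gamma=\inf_{\text{random orders }\pi}\ \sup_{\text{order-free estimators}}E[G(\pi)] .
\]
The best-order regret of every ML estimator is at most $\Gamma$ (Lemma~\ref{lem:btl}). Let $K\subset\reals^n$ be the closed convex hull of the loss vectors. We also consider a quantity that refers to ML only. Let $R^*$ be the supremum of the best-order regret over all subsamples $I\subseteq[n]$, all finite sets of loss vectors in $\Pi_IK$, and all ML estimators for these sets.

There is one evident obstacle to a small gap. Suppose that on a set $I$ of outcomes an estimator can lower its loss by $\delta$ on precisely those outcomes that it has seen. Then its gap is $\delta|I|$ in every order.

\begin{definition}[Memorization capacity and discrepancy]
We define
\begin{align*}
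\mem(K)&=\max\left\{\delta|I| : \Pi_IK\text{ contains a translate of }[0,\delta]^I\right\},\\
\herdisc(K)&=\max_{I\subseteq[n]}\ \min_{\varepsilon\in\{-1,1\}^I}\ \max_{u,u'\in K}\ \sum_{i\in I}\varepsilon_i(u_i-u_i') .
\end{align*}
\end{definition}

The first quantity is the largest product of a scale and the fat-shattering dimension of $K$ at that scale. Our second result is that memorization is the only obstacle, up to logarithms.

\begin{theorem}\label{thm:mem}
For every model and every sample of size $n$,
\[
\mem(K)\le\Gamma\le C\ln^3(2n)\,\mem(K),
\]
and the same two inequalities hold for $R^*$. Moreover,
\[
\frac{\herdisc(K)}{C\ln^{5/2}(2n)}\le\Gamma\le C\ln^3(2n)\,\herdisc(K),
\]
and again the same holds for $R^*$.
\end{theorem}

The lower bounds concern the worst estimator, or the worst set of loss vectors in $K$. The ML estimator of one particular model may do better. Some logarithmic factor is needed in the upper bound, as the next example shows.

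\begin{example}\label{ex:vmf}
Consider the von Mises--Fisher distributions on the unit sphere of $\reals^k$, with concentration $1$ and unknown direction $\theta$. Up to a constant, $\ell_i(\theta)=-\ip{\theta}{z_i}$. A cube in $\Pi_IK$ has dimension $|I|\le k$. Its side satisfies $\delta|I|\le2\min_\varepsilon|\sum_{i\in I}\varepsilon_iz_i|\le2\sqrt{|I|}$. So $\mem(K)\le2\sqrt k$ for every sample.

Let $8$ divide $k$. A greedy choice, with Hoeffding's bound for the hypergeometric distribution, gives $n=\lceil e^{k/32}\rceil$ subsets of $[k]$ of size $k/4$ whose pairwise intersections have size at most $k/8$. Take their normalized indicator vectors as the sample. All pairwise angles then lie between $60^\circ$ and $90^\circ$.

Number the outcomes in any order. Let $s_t=z_1+\dots+z_t$, and let $\alpha_t\le90^\circ$ be the angle between $z_t$ and $s_{t-1}$. The ML estimate is $\theta_t=s_t/|s_t|$, and
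\[
R=\sum_{t=1}^n\bigl(|s_t|-\ip{\theta_{t-1}}{s_t}\bigr)\ge\sum_{t=2}^n\frac{|s_t|^2-\ip{\theta_{t-1}}{s_t}^2}{2|s_t|}\ge\sum_{t=2}^n\frac{\sin^2\alpha_t}{2t}.
\]
The angle between $z_t$ and $s_t$ is at most $\alpha_t$, so $\alpha_t+\alpha_{t+1}\ge60^\circ$. Hence one of any two consecutive values of $\sin^2\alpha_t$ is at least $1/4$, and $R\ge\frac1{16}\ln n-C$ in every order. Thus $\Gamma$ and $R^*$ exceed $\mem(K)$ by a factor of order at least $\sqrt{\ln n}$. Since $\ln n\ge k/32$, the example also shows that Theorem~\ref{thm:main} has the right order for a standard model.
\end{example}

\section{Variations of Best-Order Coding}\label{sec:var}

\subsection{Smooth Models}

Outside exponential families, the loss vectors of a parametric model usually span all of $\reals^n$. Smoothness can then replace finite dimension.

\begin{theorem}\label{thm:smooth}
Let $\Theta$ be a compact subset of an open set $U\subseteq\reals^k$. Suppose that for each outcome $z$ there is a number $b(z)$ such that $\theta\mapsto-\ln M_\theta(z)-b(z)$ extends to a $C^{k+1}$ function on $U$ whose partial derivatives of orders $0,\dots,k+1$ are bounded by $A$. Then for every $n$ and every sample,
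\[
\Gamma\le c(\Theta,U)\,A ,
\]
where $c(\Theta,U)$ depends only on $\Theta$ and $U$.
\end{theorem}

No identifiability and no condition on the Fisher information are needed. The theorem covers, for example, Gaussian mixtures and neural networks with smooth activations, with compact parameter sets and bounded data.

\subsection{Full Exponential Families}

The code studied in \cite{GdR05} uses a full exponential family, for which $B$ is infinite. Let $\model$ be a regular, minimal $k$-parameter exponential family with sufficient statistic $X$. Its mean value parameter space $\Theta_\mu$ is open and convex, and we take the values of $X$ to lie in its closure. As in \cite{GdR05}, fix a fake outcome $x_0\in\Theta_\mu$ with multiplicity $n_0>0$, and estimate the mean by
\begin{equation}\label{eq:fake}
\mu_S=\frac{n_0x_0+\sum_{i\in S}X_i}{n_0+|S|}.
\end{equation}

\begin{theorem}\label{thm:fake}
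Let $X,X_1,X_2,\dots$ be i.i.d.\ $\sim P$, with $E_P|X|^2<\infty$ and $E_P[X]\in\Theta_\mu$. Let $R_n$ be the best-order regret of the estimator (\ref{eq:fake}) on the first $n$ outcomes.
\begin{itemize}
\item[(a)] If $P(X\in\Theta_\mu)>0$, there is a constant $c$ such that, almost surely, $0\le R_n\le c$ for all large $n$.
\item[(b)] If $P(X\in\Theta_\mu)=0$ and the statistic has a finite range, there is a constant $c>0$ such that, almost surely, $R_n\ge c\ln n$ for all large $n$.
\end{itemize}
\end{theorem}

For $k=1$, part (a) applies unless $P$ is concentrated on the two endpoints of $\Theta_\mu$. For the Poisson, geometric, exponential and normal location families it therefore applies to every $P$ as in the theorem. The Bernoulli family falls under part (b). On a compact subset of its parameter space Theorem~\ref{thm:main} applies again, so the logarithmic penalty in (b) is due entirely to the boundary.

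\subsection{Other Estimators}

Lemma~\ref{lem:btl} also covers minimizers of a penalized loss, such as Bayesian MAP and two-part MDL estimators. For them, the upper bounds of Theorems~\ref{thm:main}--\ref{thm:smooth} hold for the regret relative to the best penalized fit. There is no such conclusion for the Bayesian predictive distribution, whose codelength is the same in every order.

\section{Consequences}\label{sec:cons}

\paragraph{Practical Significance for Model Selection}
Suppose that we choose between nested models $\model_0\subset\model_1$ by comparing the codelengths $\min_\pi L(\pi)$, and that the data come from some $P\in\model_0$. Let $\mathrm{LR}_n$ be the logarithm of the ratio of the maximized likelihoods. The regret for $\model_0$ is nonnegative. Suppose that Theorem~\ref{thm:main} (with $r$ and $B$ independent of the sample), Theorem~\ref{thm:smooth} or Theorem~\ref{thm:fake}(a) applies to $\model_1$. Then its best-order regret is eventually at most a constant $c$, and $\model_1$ is chosen whenever $\mathrm{LR}_n>c$. If $2\,\mathrm{LR}_n$ has its usual $\chi^2_d$ limit, it follows that
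\[
\liminf_{n\to\infty}P(\model_1\text{ is chosen})\ge\Pr(\chi^2_d>2c)>0 .
\]
So the best-order criterion is inconsistent, even though both models contain the source. The effect can be large.

\begin{example}
Let $\model_0=\{P\}$ with $P=N(0,1)$. Let $\model_1$ be the unit-variance normal location family, with estimator (\ref{eq:fake}) and $x_0=0$. Sort by absolute value, and write $X_{(t)}$ and $\mu_t$ for the outcomes and estimates in this order. By (\ref{eq:expregret}) below,
\[
R=\sum_{t=1}^n\frac{(X_{(t)}-\mu_{t-1})^2}{2(n_0+t)}+o_P(1).
\]
With $\Psi(x)=P(|X|\le x)$, we have
\[
\sum_{t=1}^n\frac{X_{(t)}^2}{2(n_0+t)}\longrightarrow c_*:=\frac12E_P\left[\frac{X^2}{\Psi(|X|)}\right]\quad\text{in probability.}
\]
For the terms with $t>\epsilon n$ this follows from the Glivenko--Cantelli theorem and the law of large numbers. The other terms contribute $O_P(\epsilon^2)$, because $\Psi(|X_{(t)}|)$ is a uniform order statistic, with second moment at most $2t^2/n^2$.

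Given the absolute values, the signs are independent and fair. So the conditional mean of $\sum_t\mu_{t-1}^2/(n_0+t)$ is $O(\sum_tX_{(t)}^2/t^2)=o_P(1)$. By Minkowski's inequality, $R\to c_*$ in probability.

Concavity gives $\Psi(x)\ge0.68\min(x,1)$, so $2c_*\le E_P[\max(|X|,X^2)]/0.68\le1.25/0.68<2$. The best-order penalty is thus asymptotically smaller than the penalty $1$ of AIC. Numerically $c_*\approx0.67$, which gives a limiting error probability of at least about $0.25$, against $0.16$ for AIC.
\end{example}

\paragraph{Theoretical Significance}
If the minimum over signs in $\herdisc(K)$ is replaced by an average, one obtains twice the unnormalized Rademacher complexity of the loss vectors. Theorem~\ref{thm:mem} says that choosing the order is worth as much as choosing the signs, up to logarithms. The difference is often a power of $n$. Consider the $0/1$ loss vectors of any class of classifiers of fixed VC dimension $d\ge2$. Their Rademacher complexity can be of order $\sqrt n$, while their hereditary discrepancy is $O(n^{1/2-1/(2d)})$ \cite{Matousek95}. So every labeled sample has a random order in which every order-free learning rule with values in the class has expected gap $O(n^{1/2-1/(2d)}\ln^3n)$.

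\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Preliminaries}
We may assume $r\ge1$. Fix $\theta^\circ\in\Theta$. Put $b_i=\ell_i(\theta^\circ)$ and $a(\theta)=\ell(\theta)-\ell(\theta^\circ)\in V$, and let $x_i$ be the orthogonal projection of $e_i$ onto $V$. Then (\ref{eq:rep}) holds in the Euclidean space $V$, and $\ip{g}{x_i}=g_i$ for $g\in V$. The set $Q=V\cap[-1,1]^n$ is a symmetric polytope of full dimension in $V$. Every difference $a(\theta)-a(\theta')$ lies in $BQ$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an order-free estimator, and let $F:V\to V$ be the Lipschitz field of Lemma~\ref{lem:div}. By (\ref{eq:size}), $F(g)\in BQ$ for all $g\in Q$. By (\ref{eq:div}), the symmetry of $Q$ and the divergence theorem,
\[
\vol(Q)\,E[G(\pi)]=\int_Q\dv F=\int_{\partial Q}\ip{F(g)}{\omega(g)},
\]
where $\omega(g)$ is the outer unit normal. A boundary point $g$ maximizes $\ip{\cdot}{\omega(g)}$ over $Q$. Hence $\ip{F(g)}{\omega(g)}\le B\ip{g}{\omega(g)}$. Applying the divergence theorem to the identity field gives
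\[
\int_{\partial Q}\ip{g}{\omega(g)}=r\vol(Q).
\]
Therefore $E[G(\pi)]\le rB$. The bounds on the regret follow from Lemma~\ref{lem:btl}. The last assertion is Lemma~\ref{lem:cube}(b) with $n=r$, $K=[0,B]^r$, $I=[n]$ and $\epsilon=0$.
\end{proof}

\section{Building Blocks of the Proofs}\label{sec:blocks}

\subsection{Lemma~\ref{lem:btl}: Regret and Gap}

This lemma is standard \cite{KV05}. We include the proof because we need the penalized form.

\begin{lemma}\label{lem:btl}
Let $\rho:\Theta\to[0,\infty)$ have minimum $0$. Suppose that $\theta_S$ minimizes $\rho(\theta)+\sum_{i\in S}\ell_i(\theta)$ for every $S$, and call the minimum $m(S)$. Then in every order
\[
0\le L(\pi)-m([n])\le G(\pi).
\]
In particular, $0\le R(\pi)\le G(\pi)$ for ML estimators.
\end{lemma}

\begin{proof}
Evaluating each of two consecutive objectives at the minimizer of the other gives
\[
\ell_{\pi(t)}(\theta_{S_t})\le m(S_t)-m(S_{t-1})\le\ell_{\pi(t)}(\theta_{S_{t-1}}).
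\]
Sum over $t$ and use $m(\emptyset)=0$.
\end{proof}

\subsection{Lemma~\ref{lem:div}: The Gap as a Divergence}

In this subsection we assume (\ref{eq:rep}), with $a(\theta)$ and $x_i$ in a Euclidean space $\reals^d$ of any finite dimension. For $g\in\reals^d$, let $\pi_g$ sort by the numbers $\ip{g}{x_i}$, and put $w(g)=\max_i|\ip{g}{x_i}|$.

\begin{lemma}\label{lem:div}
For every order-free estimator there is a Lipschitz map $F:\reals^d\to\reals^d$ such that
\begin{align}
F(g)&\in w(g)\conv\{a(\theta)-a(\theta'):\theta,\theta'\in\Theta\}&&\text{for all }g,\label{eq:size}\\
\dv F(g)&=\tfrac12\bigl(G(\pi_g)+G(\pi_{-g})\bigr)&&\text{for almost all }g.\label{eq:div}
\end{align}
\end{lemma}

\begin{proof}
Write $a_S=a(\theta_S)$ and $S(g,\tau)=\{i:\ip{g}{x_i}\le\tau\}$. Define
\[
F(g)=\frac12\int_{-\infty}^{\infty}\bigl(a_{S(g,\tau)}-a_{S(-g,\tau)}\bigr)\,d\tau .
\]
For $\tau<-w(g)$ both sets are empty, and for $\tau>w(g)$ both equal $[n]$. So the integrand vanishes outside an interval of length $2w(g)$, which proves (\ref{eq:size}). The sets $S(g,\tau)$ and $S(g',\tau)$ differ only for $\tau$ in a set of measure at most $\sum_i|\ip{g-g'}{x_i}|$. Since there are finitely many vectors $a_S$, the map $F$ is Lipschitz.

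Let $\pi=\pi_g$, with initial segments $S_t$. The step function $\tau\mapsto a_{S(g,\tau)}$ jumps from $a_{S_{t-1}}$ to $a_{S_t}$ at $\tau=\ip{g}{x_{\pi(t)}}$. Hence
\[
\int_{-w(g)}^{w(g)}a_{S(g,\tau)}\,d\tau=w(g)\bigl(a_\emptyset+a_{[n]}\bigr)+\Phi(g),
\qquad
\Phi(g):=\sum_{t=1}^n\ip{g}{x_{\pi(t)}}\bigl(a_{S_{t-1}}-a_{S_t}\bigr).
\]
As $w(-g)=w(g)$, it follows that $F(g)=\frac12(\Phi(g)-\Phi(-g))$.

Remove the finitely many hyperplanes $\{g:\ip{g}{x_i-x_j}=0\}$ with $x_i\ne x_j$. On the rest of $\reals^d$ the order $\pi_g$ is locally constant, because ties between equal vectors are always broken in the same way. There $\Phi$ is locally linear, and
\[
\dv\Phi(g)=\sum_{t=1}^n\ip{x_{\pi(t)}}{a_{S_{t-1}}-a_{S_t}}=G(\pi_g).
\]
The divergence of $g\mapsto-\Phi(-g)$ is $(\dv\Phi)(-g)$, so (\ref{eq:div}) follows.
\end{proof}

For Gaussian $g$ we obtain a bound in which the dimension does not appear.

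\begin{lemma}\label{lem:gauss}
If $g$ is a standard Gaussian vector in $\reals^d$, then
\[
\Gamma\le\bigl(E[w(g)^2]\bigr)^{1/2}\Bigl(E\Bigl[\sup_{\theta,\theta'}\ip{g}{a(\theta)-a(\theta')}^2\Bigr]\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For any order-free estimator, (\ref{eq:div}), the symmetry of $g$ and Gaussian integration by parts give
\[
E[G(\pi_g)]=E[\dv F(g)]=E\ip{g}{F(g)} .
\]
Now use (\ref{eq:size}) and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lemma~\ref{lem:cube}: Estimators That Memorize}

\begin{lemma}\label{lem:cube}
Suppose that $\Pi_IK\supseteq y+[0,\delta]^I$, with $\delta>0$ and $I\neq\emptyset$.
\begin{itemize}
\item[(a)] $\Gamma\ge\delta|I|$.
\item[(b)] For $0\le\epsilon<1/2$ there is a finite set of loss vectors in $\Pi_IK$ with an ML estimator whose regret on the subsample $I$ is at least $(1-2\epsilon)\delta|I|$ in every order. If $\epsilon>0$, the ML estimate is unique on every nonempty subset of $I$.
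\end{itemize}
\end{lemma}

\begin{proof}
For $J\subseteq I$ choose $u(J)\in K$ with
\[
u_i(J)=y_i+(1-\epsilon)\delta\,\mathbf 1\{i\notin J\}+\epsilon\delta|J|/|I|\qquad(i\in I).
\]

(a) Take $\epsilon=0$, and assign to $S\subseteq[n]$ the vector $v(S)=u(S\cap I)$ in place of $\ell(\theta_S)$. Each outcome in $I$ contributes $\delta$ to the gap, and each other outcome contributes $0$. So the gap is $\delta|I|$ in every order. For a fixed random order, the expected gap of any assignment $v$ has the form $\sum_S\ip{\xi_S}{v(S)}$, with vectors $\xi_S$ that do not depend on $v$. A linear function has the same supremum over $K$ as over the loss vectors. We can therefore replace each $v(S)$ by a loss vector at an arbitrarily small cost.

(b) Use the vectors $\Pi_Iu(J)$. The total loss of $u(J)$ on $S\subseteq I$ is
\[
\sum_{i\in S}y_i+(1-\epsilon)\delta|S\setminus J|+\epsilon\delta|J||S|/|I| .
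\]
Adding an element of $S\setminus J$ to $J$ strictly decreases this. Removing an element of $J\setminus S$ does not increase it, and strictly decreases it if $\epsilon>0$ and $S\ne\emptyset$. So $J=S$ is an ML estimator, with the stated uniqueness. Its codelength is at least $\sum_{i\in I}y_i+(1-\epsilon)\delta|I|$ in every order, while $u(I)$ has total loss $\sum_{i\in I}y_i+\epsilon\delta|I|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mem}}\label{sec:proofmem}

We must find a representation (\ref{eq:rep}) for which Lemma~\ref{lem:gauss} is nearly tight. The link with cubes goes through volume. For a compact convex set $K\subset\reals^n$, put
\[
\nu(K)=\max_{I\ne\emptyset}\ |I|\,\vol(\Pi_IK)^{1/|I|},
\]
where the volume is taken in $\reals^I$. We use four published results. Throughout, $g$ is a standard Gaussian vector in $\reals^n$, and $\ip{Z}{W}=\tr(Z^{\sf T}W)$ for matrices.

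\begin{description}
\item[Vershynin {\cite[Theorem~1.1]{Vershynin05}}] If $A\subset\reals^m$ is convex and $\vol(A/6)\ge1$, then some projection $\Pi_IA$ with $I\ne\emptyset$ contains at least $\vol(A/6)$ unit cells of the integer lattice.
\item[Rogers and Shephard \cite{RS57}] A convex body $A\subset\reals^m$ satisfies $\vol(A-A)\le4^m\vol(A)$.
\item[Pisier {\cite[Chapters~2 and~3]{Pisier89}}] Let $\|\cdot\|$ be a norm on $\reals^n$ with dual norm $h$. For $n\times n$ matrices $Z$ put $\lambda(Z)=(E[h(Zg)^2])^{1/2}$. Then every $n\times n$ matrix $W$ satisfies
\[
\bigl(E\|Wg\|^2\bigr)^{1/2}\le\kappa\,\sup_{Z\ne0}\frac{\ip{Z}{W}}{\lambda(Z)},\qquad\kappa=C\ln(2n).
\]
This is the logarithmic bound on the $K$-convexity constant, in its trace-duality form.
\item[Banaszczyk \cite{Banaszczyk98}] If $A\subset\reals^n$ is a convex body with $\Pr(g\in A)\ge1/2$, then any finite family of vectors of length at most $1$ has a signed sum in $5A$.
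\end{description}

\begin{lemma}\label{lem:vol}
$\nu(K)\le200\mem(K)$.
\end{lemma}

\begin{proof}
Assume $\nu=\nu(K)>0$, and let the maximum be attained at $J$, with $m=|J|$. Put $\delta=\nu/(100m)$, so that $A=\delta^{-1}\Pi_JK$ has volume $100^m$. By Vershynin's theorem there is a set $I\subseteq J$, of size $j\ge1$, such that $\Pi_IA$ contains at least $(100/6)^m$ unit cells. By the definition of $\nu$,
\[
(100/6)^m\le\vol(\Pi_IA)\le(100m/j)^j\le100^j\,e^{m/e}.
\]
Since $100/6>10\,e^{1/e}$, this forces $j>m/2$. The set $\Pi_IK$ contains a cube of side $\delta$, so $\mem(K)\ge\delta m/2=\nu/200$.
\end{proof}

The next lemma is a variant of the factorization theorem of \cite{DNTT18}, which is stated there for a dual volume bound. We give a direct proof of the form we need.

\begin{lemma}\label{lem:factor}
Let $\dbody\subset\reals^n$ be a symmetric convex body, and let $h(y)=\max_{u\in\dbody}\ip uy$. There is an invertible matrix $Y$ such that
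\[
\max_i|Y^{-1}e_i|\le1\qquad\text{and}\qquad\lambda(Y)\le C\ln^{5/2}(2n)\,\nu(\dbody).
\]
\end{lemma}

\begin{proof}
Let $q=1+\ln n$. For invertible $Y$ put $\Lambda=(YY^{\sf T})^{-1}$ and $s(Y)=(\sum_i\Lambda_{ii}^q)^{1/(2q)}$. The product $\lambda(Y)s(Y)$ is invariant under scaling. The function $\lambda$ is a norm, and on its unit sphere $s(Y)\to\infty$ as $Y$ approaches a singular matrix. So the product has a minimizer $Y$, which we scale so that $s(Y)=1$. Then $|Y^{-1}e_i|^2=\Lambda_{ii}\le1$.

Let $\Omega$ be the diagonal matrix with entries $p_i=\Lambda_{ii}^{q-1}>0$. We have $\tr(\Omega\Lambda)=1$, and H\"older's inequality gives $\sum_ip_i\le n^{1/q}\le e$. The derivative of $\Lambda$ in a direction $Z$ is $-\Lambda(ZY^{\sf T}+YZ^{\sf T})\Lambda$. Hence
\[
s(Y+\epsilon Z)=1-\epsilon\ip ZW+O(\epsilon^2),\qquad W:=\Lambda\Omega\Lambda Y .
\]
Also $\lambda(Y+\epsilon Z)\le\lambda(Y)+\epsilon\lambda(Z)$ for $\epsilon>0$. Minimality therefore gives $\lambda(Y)\ip ZW\le\lambda(Z)$ for all $Z$. Apply Pisier's inequality to the norm with unit ball $\dbody$, followed by Markov's inequality. This yields
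\[
\Pr\Bigl(Wg\in\frac{2\kappa}{\lambda(Y)}\dbody\Bigr)\ge\frac34 .
\]
The covariance matrix of $Wg$ is $H=\Lambda\Omega\Lambda\Omega\Lambda$. Let $H_I$ be its principal submatrix on a set $I$ of size $j$. The density of $\Pi_IWg$ is at most $(2\pi)^{-j/2}\det(H_I)^{-1/2}$, and $\frac34(2\pi)^{j/2}\ge1$. It follows that
\begin{equation}\label{eq:voldet}
\vol(\Pi_I\dbody)^{1/j}\ge\frac{\lambda(Y)}{2\kappa}\det(H_I)^{1/(2j)} .
\end{equation}

It remains to find a large principal minor. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the eigenvalues of $\Omega^{1/2}\Lambda\Omega^{1/2}$. They sum to $1$, so $j\sigma_j\ge1/q$ for some $j$. The cube of this matrix is $\Omega^{1/2}H\Omega^{1/2}$. The sum of the principal minors of size $j$ of the cube is the $j$th elementary symmetric function of the $\sigma_i^3$. Thus
\[
\sum_{|I|=j}\det(H_I)\prod_{i\in I}p_i\ge\sigma_j^{3j},
\qquad\text{while}\qquad
\sum_{|I|=j}\prod_{i\in I}p_i\le\frac{e^j}{j!}\le\Bigl(\frac{e^2}{j}\Bigr)^j .
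\]
So some $I$ of size $j$ has $\det(H_I)^{1/j}\ge j\sigma_j^3/e^2$. By (\ref{eq:voldet}),
\[
\nu(\dbody)\ge\frac{\lambda(Y)}{2e\kappa}(j\sigma_j)^{3/2}\ge\frac{\lambda(Y)}{2e\kappa q^{3/2}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Lemma~\ref{lem:cube} shows that $\Gamma$ and $R^*$ are at least $\mem(K)$.

For the upper bound, let $K_\epsilon=K+[0,\epsilon]^n$ with $\epsilon>0$, and apply Lemma~\ref{lem:factor} to $\dbody=K_\epsilon-K_\epsilon$. The Rogers--Shephard inequality gives $\nu(\dbody)\le4\nu(K_\epsilon)$. The representation (\ref{eq:rep}) holds with $b_i=0$, $a(\theta)=Y^{\sf T}\ell(\theta)$ and $x_i=Y^{-1}e_i$. Since $|x_i|\le1$, we have $E[w(g)^2]\le C\ln(2n)$. Also $|\ip{g}{a(\theta)-a(\theta')}|\le h(Yg)$. By Lemma~\ref{lem:gauss},
\[
\Gamma\le C\sqrt{\ln(2n)}\,\lambda(Y)\le C\ln^3(2n)\,\nu(K_\epsilon).
\]
As $\epsilon\downarrow0$ we have $\nu(K_\epsilon)\to\nu(K)$, and Lemma~\ref{lem:vol} gives the bound on $\Gamma$. The capacity does not increase under passing to a coordinate projection or to a subset. So the bound just proved, together with Lemma~\ref{lem:btl}, also gives the bound on $R^*$.

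Finally we compare $\mem(K)$ with $\herdisc(K)$. If $\Pi_IK$ contains a cube of side $\delta$, then for any signs two opposite vertices give $\sum_{i\in I}\varepsilon_i(u_i-u_i')=\delta|I|$. Hence $\mem(K)\le\herdisc(K)$. Conversely, apply Banaszczyk's theorem to the vectors $x_i$, $i\in I$, and the body $\{y:h(Yy)\le2\lambda(Y)\}$. It provides signs with $h(\sum_{i\in I}\varepsilon_ie_i)\le10\lambda(Y)$. Letting $\epsilon\downarrow0$ as before gives $\herdisc(K)\le C\ln^{5/2}(2n)\mem(K)$. These two comparisons turn the first display of the theorem into the second.
\end{proof}

\section{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:fake}}\label{sec:proofvar}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In this proof $c$ denotes constants that depend only on $\Theta$ and $U$. Choose a smooth function $\chi$ with compact support in $U$ that equals $1$ on $\Theta$, and a cube that contains this support in its interior. Let $(\phi_m)_{m\in\mathbb Z^k}$ be the real orthonormal trigonometric basis of the cube, where $\phi_m$ has frequency $\pm m$. Expand
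\[
\chi(\theta)\bigl(\ell_i(\theta)-b(z_i)\bigr)=\sum_m\beta_{im}\phi_m(\theta).
\]
Put $\gamma_m=(1+|m|)^{k+1}$, and note that $\sum_m(1+|m|)^{1/2}\gamma_m^{-1}<\infty$. Parseval's identity, applied to the derivatives, gives $\sum_m\gamma_m^2\beta_{im}^2\le cA^2$. In particular the series converge uniformly.

Truncate the series to $|m|\le N$. The truncated losses have the form (\ref{eq:rep}), with
\[
x_i=(\gamma_m^{1/2}\beta_{im})_{|m|\le N},\qquad a(\theta)=(\gamma_m^{-1/2}\phi_m(\theta))_{|m|\le N}.
\]
By Cauchy--Schwarz, $w(g)^2\le cA^2\sum_mg_m^2/\gamma_m$, so $E[w(g)^2]\le cA^2$. Furthermore,
\[
|a(\theta)-a(\theta')|^2\le c\sum_m\gamma_m^{-1}\min\bigl(1,|m||\theta-\theta'|\bigr)^2\le c\,|\theta-\theta'|^{1/2}.
\]
So in the natural metric of the Gaussian process $\ip{g}{a(\theta)}$, the set $\Theta$ has bounded diameter and polynomial covering numbers, uniformly in $N$. Dudley's entropy bound \cite{Dudley67} and Gaussian concentration give $E[\sup_{\theta,\theta'}\ip{g}{a(\theta)-a(\theta')}^2]\le c$.

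Lemma~\ref{lem:gauss} now shows that $\Gamma\le cA$ for the truncated losses. Changing all losses by at most $\epsilon$ changes the gap of any fixed estimator by at most $2n\epsilon$, and hence changes $\Gamma$ by at most $2n\epsilon$. Letting $N\to\infty$ with the sample fixed completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fake}]
Up to a term that does not depend on $\mu$, the loss is $\ell_i(\mu)=\psi(\mu)-\ip{\eta(\mu)}{X_i}$, where $\eta$ and $\psi$ are smooth on $\Theta_\mu$. Write $D(\mu\|\mu')$ for the Kullback--Leibler divergence between $M_\mu$ and $M_{\mu'}$, and let $\rho(\mu)=n_0D(x_0\|\mu)$. Because the loss is affine in $X_i$,
\[
\rho(\mu)+\sum_{i\in S}\ell_i(\mu)=m(S)+(n_0+|S|)\,D(\mu_S\|\mu)
\]
for a number $m(S)$ that does not depend on $\mu$. So Lemma~\ref{lem:btl} applies. Let $\mu_t=\mu_{S_t}$, and let $\bar X_n$ be the sample mean. Almost surely $\bar X_n\to E_P[X]\in\Theta_\mu$. Taking $S=S_t$ and $\mu=\mu_{t-1}$ and summing over $t$ gives the first relation below. The second follows from the definition of $m([n])$, as soon as $\bar X_n\in\Theta_\mu$:
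\begin{equation}\label{eq:expregret}
L(\pi)-m([n])=\sum_{t=1}^n(n_0+t)D(\mu_t\|\mu_{t-1}),\qquad
0\le R(\pi)-\bigl(L(\pi)-m([n])\bigr)\le\rho(\bar X_n).
\end{equation}

(a) By (\ref{eq:expregret}) and Lemma~\ref{lem:btl}, it suffices to find an order with bounded gap. Choose a compact convex set $A\subset\Theta_\mu$ with $x_0\in A$ and $p:=P(X\in A)>0$. Present first the $n_1$ outcomes that lie in $A$. All estimates based on these outcomes lie in $A$, and the submodel $\{M_\mu:\mu\in A\}$ has range at most a constant $B_A$ on them. By Theorem~\ref{thm:main} they can be ordered so that they contribute at most $(k+1)B_A$ to the gap.

Then present the other outcomes in any order. Almost surely, for all large $n$,
\[
n_1\ge pn/2\qquad\text{and}\qquad\sum_{i=1}^n(1+|X_i|)^2\le2nE_P[(1+|X|)^2].
\]
For $t\ge n_1$ the estimate $\mu_t$ is then bounded by a constant. It is also a convex combination of a point of $A$, with weight at least $p/2$, and a point in the closure of $\Theta_\mu$. Its distance to the complement of $\Theta_\mu$ is therefore at least $p/2$ times that of $A$. So these estimates lie in a fixed compact convex subset of $\Theta_\mu$, on which $\eta$ and $\psi$ are Lipschitz. Since $\mu_t-\mu_{t-1}=(X_{\pi(t)}-\mu_{t-1})/(n_0+t)$, step $t>n_1$ contributes at most a constant times $(1+|X_{\pi(t)}|)^2/n$ to the gap. The sum of these contributions is bounded by a constant.

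(b) Now $\Theta_\mu$ is the interior of a polytope. Write it as $\{\mu:f_j(\mu)>0\text{ for all }j\}$, for finitely many affine functions $f_j$ that map the polytope into $[0,1]$. Let $\beta$ be the smallest positive value that any $f_j$ takes on the range of $X$. Fix any order, and put $x_t=X_{\pi(t)}$, $N_t=n_0+t$ and $u_t=\min_jf_j(\mu_t)$. The sequence $N_tu_t$ is nondecreasing. We claim that, for a constant $c_1>0$,
\begin{equation}\label{eq:potential}
N_tD(\mu_t\|\mu_{t-1})\ge c_1\ln\frac{N_tu_t}{N_{t-1}u_{t-1}} .
\end{equation}
Summing (\ref{eq:potential}) over $t$ and using (\ref{eq:expregret}) proves (b), because $u_n$ does not depend on the order and has a positive limit almost surely.

To prove the claim, fix $j$ and put $v=f_j(\mu_{t-1})$ and $v'=f_j(\mu_t)$. Tossing a coin with bias $f_j(X)$ turns $M_\mu$ into the Bernoulli distribution with mean $f_j(\mu)$. By the data processing inequality,
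\[
D(\mu_t\|\mu_{t-1})\ge\frac{(v'-v)^2}{2\max(v,v')} .
\]
We have $v'-v=(f_j(x_t)-v)/N_t$ and $N_tv\ge n_0u_0$, so $v'\le(1+1/(n_0u_0))v$. Hence, for a constant $c_2>0$,
\begin{equation}\label{eq:facet}
N_tD(\mu_t\|\mu_{t-1})\ge c_2\,\frac{(f_j(x_t)-v)^2}{N_tv}.
\end{equation}

Let $j^*$ attain $u_{t-1}$. The logarithm in (\ref{eq:potential}) is at most $f_{j^*}(x_t)/(N_{t-1}u_{t-1})$, so we may assume that $f_{j^*}(x_t)\ge\beta$. If $u_{t-1}\le\beta/2$, use (\ref{eq:facet}) with $j=j^*$. Otherwise use it with a $j$ for which $f_j(x_t)=0$; such a $j$ exists because $x_t\notin\Theta_\mu$. In both cases the right-hand side of (\ref{eq:facet}) is at least $c_2\beta^2/(4N_tu_{t-1})$. Since $N_t\le(1+1/n_0)N_{t-1}$ and $f_{j^*}(x_t)\le1$, this proves (\ref{eq:potential}).
\end{proof}

\section{Conclusion and Future Work}

We have obtained two main results on prequential codes for unordered data.
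\begin{enumerate}
\item If the loss differences have dimension $r$ and range $B$, sorting by a random linear function makes the expected regret of the ML code at most $rB$, and no smaller bound holds in general (Theorem~\ref{thm:main}). The best-order regret is also bounded for smooth models, and for full exponential families when the source has finite variance and charges the interior of the mean value space (Theorems~\ref{thm:smooth} and~\ref{thm:fake}). In these cases minimizing over orders removes the growing penalty on which the consistency of predictive MDL depends.
\item For arbitrary models, the gap that survives reordering is, up to logarithmic factors, the memorization capacity, or equivalently the hereditary discrepancy (Theorem~\ref{thm:mem}).
\end{enumerate}

Two questions remain open. The correct power of $\ln n$ in the comparison of $\Gamma$ with $\mem(K)$ lies between $1/2$ and $3$, and we do not know its value. We also do not know whether convexity can replace smoothness: given convex $1$-Lipschitz losses on the unit ball of $\reals^k$, is there always an order in which Follow the Leader has regret bounded by a polynomial in $k$?

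\end{document}
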